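\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Agent}{\mathcal{A}}
\newcommand{\BR}{\mathit{BR}}
\newcommand{\Oc}{\mathit{Oc}}
\newcommand{\seq}{\mathit{seq}}
\newcommand{\eqdef}{\stackrel{\Delta}{=}}

\title{Discrete Non Deterministic Equilibria of Finite Games via Recurrent Play}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Le Roux showed that a finite game with set-valued best responses has a non deterministic equilibrium, provided that the best responses along every chain of contexts have a common element. His proof goes through a pre-fixed point result in meet semi-lattices. This paper gives a direct proof. The agents play repeatedly, each time responding to all final segments of the history at once, and the strategies that they use infinitely often form an equilibrium. The two applications of the theorem, to abstract strategic games and to multi strategic games, also receive one-paragraph proofs, for finite strategy sets and acyclic preferences. None of these proofs uses an auxiliary lemma or an external result.
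\end{abstract}

\section{Introduction}

A finite game may lack a pure Nash equilibrium, and when its outcomes are only partially ordered there are no expected payoffs to fall back on. Le Roux proposed to let each agent choose a non-empty \emph{set} of strategies, first in sequential games~\cite{LR06} and then in strategy-based games~\cite{LR07}. A profile of such sets is an equilibrium if each set consists of best responses to the other ones. The condition resembles the best response property behind rationalizability~\cite{Bernheim84,Pearce84}. However, best responses need not grow with the opponents' sets here, so Tarski's fixed point theorem does not apply. The main result of~\cite{LR07}, Lemma~21 there, replaces monotonicity with a condition on chains. Its proof, the only earlier one that I know of, passes to a meet semi-lattice, defines ``meeting points'', shows that the map $x\mapsto\inf(x,F(x))$ preserves them, iterates this map, and translates the result back into games.

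\subsection{Contribution}

This paper proves the same theorem by building one sequence of pure strategy profiles. The final segments of a history are nested, so the chain condition lets the agents respond to all of them simultaneously. From some time on, one of these segments consists exactly of the profiles that recur forever, so these profiles respond to themselves. This is the whole proof. It replaces Definitions 6--8 and Lemmas 9, 10, 19 and~20 of~\cite{LR07}. The theorem is stated here for finite profiles. This assumption is tacit in~\cite{LR07}, whose proof needs it, and the statement is false if it is simply dropped.

The chain condition is also checked more directly in the two applications. For abstract strategic games, looking at a cycle replaces two order-theoretic lemmas, one of them proved by induction. For multi strategic games, looking at the first outcome of a play replaces four lemmas on sequences of sets. Both applications assume finite strategy sets and acyclic preferences, which covers the strict partial orders of~\cite{LR07}.

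Studying what recurs in a play is an old idea. Milgrom and Roberts~\cite{MR91} use a monotone operator to show that adaptive play is eventually serially undominated. Hurkens~\cite{Hurkens95} and Kets and Voorneveld~\cite{KV08} reach set-valued solutions through best responses to recent play. Section~6.3 of~\cite{LR07} turns a recurrent set of profiles into an equilibrium, for one monotone notion of best response. The fact that the recurrent states eventually form one of the nested sets of recently visited states underlies the latest appearance record of automata theory~\cite{GH82}. What this paper adds is to respond to all of these nested sets at once, which makes monotonicity unnecessary.

\subsection{Contents}

Section~\ref{sect:ndbr} proves the main theorem and then discusses finiteness and computation. Section~\ref{sect:asg} applies the theorem to abstract strategic games and gives an example. Section~\ref{sect:msg} applies it to multi strategic games.

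\section{Non Deterministic Best Response Multi Strategic Games}\label{sect:ndbr}

This section recalls the general games of~\cite{LR07} and proves the existence theorem. Below, ``nd'' stands for non deterministic and ``ndbr'' for non deterministic best response.

Informally, each agent selects a non-empty set of options at each index, and a given function says which options are acceptable against the selections of the others.

\begin{definition}[Games and equilibria]
Let $\Agent$ and $I$ be non-empty sets of agents and indices, and let $S^i_a$ be a non-empty set for all $a\in\Agent$ and $i\in I$.
\begin{itemize}
\item The pure strategies of $a$ are the elements of $S_a=\prod_i S^i_a$, and the pure profiles are the elements of $S=\prod_a S_a$.
\item An nd strategy of $a$ is a product $\sigma_a=\prod_i\sigma^i_a$ with $\emptyset\neq\sigma^i_a\subseteq S^i_a$. An nd profile is a product $\sigma=\prod_a\sigma_a$ of nd strategies. These objects form the sets $\Sigma_a$ and $\Sigma$. The subscript $-a$ means that agent $a$ is omitted.
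\item An ndbr multi strategic game is given by functions $\BR_a:\Sigma_{-a}\to\Sigma_a$, one per agent. One writes $\BR(\sigma)$ for the nd profile $\prod_a\BR_a(\sigma_{-a})$.
\item An equilibrium is an nd profile $\tau$ such that $\tau\subseteq\BR(\tau)$.
\end{itemize}
\end{definition}

The hypothesis of~\cite[Lemma~21]{LR07} asks for a common best response to nested contexts.

\begin{definition}[Chain condition]
An nd profile $\sigma$ satisfies the chain condition if for every agent $a$, every $n\geq1$ and all $\gamma_1,\dots,\gamma_n$ in $\Sigma_{-a}$,
\[
\gamma_n\subseteq\dots\subseteq\gamma_1\subseteq\sigma_{-a}
\quad\Rightarrow\quad
\sigma_a\cap\BR_a(\gamma_1)\cap\dots\cap\BR_a(\gamma_n)\neq\emptyset .
\]
\end{definition}

\subsection{Equilibrium Existence}

For a non-empty set $X$ of pure profiles, let $[X]$ be the least nd profile that includes $X$, \textit{i.e.} the product of the projections of $X$ on the sets $S^i_a$. The main theorem follows.

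\begin{theorem}\label{thm:main}
In an ndbr multi strategic game, every finite nd profile $\sigma$ that satisfies the chain condition includes an equilibrium.
\end{theorem}

\begin{proof}
Pick $s_0\in\sigma$. Given $s_0,\dots,s_n$ in $\sigma$, the nd profiles $[\{s_k,\dots,s_n\}]$ for $0\leq k\leq n$ are nested and included in $\sigma$. So the chain condition, applied to each agent, provides $s_{n+1}\in\sigma$ such that
\begin{equation}\label{eq:play}
s_{n+1}\in\BR([\{s_k,\dots,s_n\}])\qquad\text{for all }k\leq n.
\end{equation}
Let $R$ be the set of pure profiles that occur infinitely often in this sequence. Since $\sigma$ is finite, $R$ is non-empty and there is a $k$ such that $\{s_k,\dots,s_n\}=R$ for all large $n$. By~\eqref{eq:play}, $s_{n+1}\in\BR([R])$ for all large $n$, so $R\subseteq\BR([R])$. As $\BR([R])$ is an nd profile, $[R]\subseteq\BR([R])$. Thus $[R]\subseteq\sigma$ is an equilibrium.\qed
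\end{proof}

\subsection{Finiteness and Computation}

This subsection is not needed for Theorem~\ref{thm:main}. It checks that nothing in the original result has been lost.

Lemma~21 of~\cite{LR07} does not mention finiteness, but its proof needs inclusion to be well-founded on the nd profiles below $\sigma$. This holds only if $\sigma$ is finite. Indeed, an infinite $\sigma$ has an infinite component or infinitely many components with at least two elements, and in both cases options can be removed one by one forever. So Theorem~\ref{thm:main} covers every case to which the original proof applies.

Some finiteness assumption is necessary. Take two agents, one index, $S_1=S_2=\mathbb{N}$, and $\BR_a(\gamma)=\{x\in\mathbb{N}\mid x>\min\gamma\}$. The profile $S$ satisfies the chain condition, since finitely many cofinite sets always meet. Yet an equilibrium $\tau$ would give $\min\tau_1>\min\tau_2>\min\tau_1$.

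The sets of agents and indices may nevertheless be infinite, as shown below. The argument is a second short proof of Theorem~\ref{thm:main}, closer to the original one. It runs the elimination procedure of~\cite{LR07} one option at a time, transfinitely if necessary as in~\cite{Apt07}, and it invokes the chain condition only once.

\begin{proposition}\label{prop:inf}
Theorem~\ref{thm:main} remains true if only each component $\sigma^i_a$ is assumed finite.
\end{proposition}

\begin{proof}
Start from $\sigma$. As long as the current family $\tau$ has non-empty components and is not an equilibrium, delete from some $\tau^i_a$ one option outside the $i$-th component $\BR^i_a(\tau_{-a})$ of $\BR_a(\tau_{-a})$. At limit stages take componentwise intersections. No option is deleted twice, so the process stops. Suppose that it stops because the component $(a,i)$ is empty. Then each $x\in\sigma^i_a$ was deleted from an nd profile $\tau(x)$ with $x\notin\BR^i_a(\tau(x)_{-a})$. These finitely many profiles are nested, and no element of $\sigma_a$ is a best response to all of them. This contradicts the chain condition, so the process stops at an equilibrium.\qed
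\end{proof}

For finite $\sigma$ this process evaluates $\BR$ at most $1+\sum_{a,i}(|\sigma^i_a|-1)$ times. Elimination is therefore still the way to compute an equilibrium: no bound is claimed on the time that the play~\eqref{eq:play} takes to settle.

\section{Equilibrium for Abstract Strategic Games}\label{sect:asg}

This section reproves Lemmas~26 and~27 of~\cite{LR07} and illustrates the proof of Theorem~\ref{thm:main} on a small game.

\subsection{Equilibrium Existence}

An abstract strategic game has non-empty strategy sets $S_a$, an outcome function $P:\prod_aS_a\to\Oc$, and a relation $\lhd_a$ on $\Oc$ for each agent, where $x\lhd_a y$ means that $a$ prefers $y$ to $x$. The relation is acyclic if its transitive closure is irreflexive. There is a single index, so nd strategies are non-empty subsets of the $S_a$. Best responses are defined through dominance.

\begin{definition}[Best responses]\label{defn:br}
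Let $\delta\subseteq S_{-a}$ and $s,t\in S_a$. One writes $s\lhd_a^\delta t$ if for every $c\in\delta$ either $P(c;s)=P(c;t)$ or $P(c;s)\lhd_aP(c;t)$, and the latter holds for some $c\in\delta$. The strategy $s$ is undominated on $\delta$ if there is no such $t$ in $S_a$. For $\gamma\in\Sigma_{-a}$, the set $\BR_a(\gamma)$ consists of the strategies that are undominated on $S_{-a}$, on $\gamma$, and on $\{c\}$ for some $c\in\gamma$.
\end{definition}

The chain condition holds because a cycle of dominations over nested sets shows up on the smallest of these sets.

\begin{theorem}\label{thm:asg}
If every $S_a$ is finite and every $\lhd_a$ is acyclic, then Definition~\ref{defn:br} yields an ndbr multi strategic game, and this game has an equilibrium.
\end{theorem}

\begin{proof}
Let $\gamma_n\subseteq\dots\subseteq\gamma_1$ be in $\Sigma_{-a}$ and pick $c\in\gamma_n$. Suppose that each strategy of $a$ is dominated on some member of the chain $\{c\}\subseteq\gamma_n\subseteq\dots\subseteq\gamma_1\subseteq S_{-a}$. Since $S_a$ is finite, there is a cycle
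\[
t_0\lhd_a^{\delta_1}t_1\lhd_a^{\delta_2}\dots\lhd_a^{\delta_m}t_m=t_0
\]
with all its sets in the chain. Let $\delta_j$ be the smallest of them, and pick $d\in\delta_j$ with $P(d;t_{j-1})\lhd_aP(d;t_j)$. As $d$ belongs to all of $\delta_1,\dots,\delta_m$, each step of the closed sequence $P(d;t_0),\dots,P(d;t_m)$ is an equality or an improvement, and step $j$ is an improvement. This contradicts acyclicity. So some strategy is undominated on every member of the chain, and it lies in every $\BR_a(\gamma_k)$. Hence best response sets are non-empty and $S$ satisfies the chain condition. Theorem~\ref{thm:main} concludes, or Proposition~\ref{prop:inf} if there are infinitely many agents.\qed
\end{proof}

The four variants in~\cite[Lemma~27]{LR07} only enlarge the sets $\BR_a(\gamma)$, so the same profile is an equilibrium for each of them. In a finite game, evaluating $\BR$ takes a number of comparisons polynomial in $|\Agent|$ and $|S|$, so the polynomial bound of~\cite{LR07} also follows, from the count given after Proposition~\ref{prop:inf}.

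\subsection{Example}

In the game below, agent $V$ picks a row and compares first figures, while agent $H$ picks a column and compares second figures.
\[
\begin{array}{c|c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{h_1}&\multicolumn{1}{c}{h_2}&\multicolumn{1}{c}{h_3}\\
\cline{2-4}
v_1&\;1,1\;&\;1,0\;&\;0,0\;\\
\cline{2-4}
v_2&1,1&0,2&1,0\\
\cline{2-4}
\end{array}
\]
Here $\BR_V(\{h_1\})=\{v_1,v_2\}$ but $\BR_V(\{h_1,h_2\})=\{v_1\}$, so $\BR$ is not monotone. A play satisfying~\eqref{eq:play} may begin as follows.
\[
(v_1,h_1),\quad(v_2,h_1),\quad(v_2,h_2),\quad(v_1,h_2),\quad(v_1,h_1)
\]
Agents who responded to the last profile only could repeat this cycle forever, although $\{v_1,v_2\}\times\{h_1,h_2\}$ is not an equilibrium. Under~\eqref{eq:play}, agent $V$ must also respond to $\{h_1,h_2\}$, so $v_2$ never returns. The play stays at $(v_1,h_1)$, which is an equilibrium.

\section{Equilibrium for Multi Strategic Games}\label{sect:msg}

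This section reproves the existence lemma that closes Section~7 of~\cite{LR07}.

In a multi strategic game the indices are the nodes of a graph. At node $i$ the agents choose a local profile $z\in\prod_aS^i_a$, which determines an outcome $o^i(z)\in\Oc$ and the next node. Each agent has a preference $\lhd_a$ on $\Oc$, and compares plays stage by stage as defined below.

\begin{definition}[Best responses on a graph]\label{defn:mbr}
For an nd profile $\sigma$, let $\seq(\sigma,i)(k)$ be the set of outcomes that can occur at stage $k\in\mathbb{N}$ when play starts at $i$ and all choices are made within $\sigma$. In particular $\seq(\sigma,i)(0)=o^i(\prod_a\sigma^i_a)$. For sequences $\alpha$ and $\beta$ of non-empty sets of outcomes, and for $\gamma\in\Sigma_{-a}$, let
\begin{align*}
\alpha\lhd_a^{\mathit{fct}}\beta\quad&\eqdef\quad\forall k,\ \forall x\in\alpha(k),\ \forall y\in\beta(k),\ x\lhd_ay,\\
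\BR^i_a(\gamma)\quad&\eqdef\quad\{s^i\mid s\in S_a\ \wedge\ \forall t\in S_a,\ \neg(\seq(\gamma;s,i)\lhd_a^{\mathit{fct}}\seq(\gamma;t,i))\},
\end{align*}
where pure strategies are read as singletons. Finally, $\BR_a(\gamma)\eqdef\prod_i\BR^i_a(\gamma)$.
\end{definition}

A deviation has to win at every stage, so it can be refuted at stage $0$.

\begin{theorem}\label{thm:msg}
If every $S^i_a$ is finite and every $\lhd_a$ is acyclic, then Definition~\ref{defn:mbr} yields an ndbr multi strategic game, and this game has an equilibrium.
\end{theorem}

\begin{proof}
Let $\gamma_n\subseteq\dots\subseteq\gamma_1$ be in $\Sigma_{-a}$ and pick $c\in\gamma_n$. By finiteness and acyclicity, choose at each node $i$ an option $s^i$ such that $o^i(c^i;s^i)$ is $\lhd_a$-maximal in $\{o^i(c^i;x)\mid x\in S^i_a\}$. For all $k$, $i$ and $t\in S_a$, the initial terms of $\seq(\gamma_k;s,i)$ and $\seq(\gamma_k;t,i)$ contain $o^i(c^i;s^i)$ and $o^i(c^i;t^i)$ respectively, and $a$ does not prefer the second outcome to the first. So $s$ lies in every $\BR_a(\gamma_k)$. Hence best response sets are non-empty and $S$ satisfies the chain condition. Theorem~\ref{thm:main} concludes, or Proposition~\ref{prop:inf} if there are infinitely many agents or nodes.\qed
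\end{proof}

\section{Conclusion}

In a finite game, the chain condition lets the agents respond to all final segments of their history, and what they then play infinitely often spans an equilibrium. The existence results of~\cite{LR07} thus need neither semi-lattices nor a pre-fixed point result. For finite strategy sets and acyclic preferences, the condition is verified by one cycle in abstract strategic games and by one stage of play in multi strategic games.

\begin{thebibliography}{9}

\bibitem{Apt07}
K.~R. Apt.
The many faces of rationalizability.
\emph{The B.E. Journal of Theoretical Economics}, 7(1), 2007. arXiv:cs/0608011.

\bibitem{Bernheim84}
B.~D. Bernheim.
Rationalizable strategic behavior.
\emph{Econometrica}, 52(4):1007--1028, 1984.

\bibitem{GH82}
Y.~Gurevich and L.~Harrington.
Trees, automata, and games.
In \emph{Proceedings of STOC}, pages 60--65, 1982.

\bibitem{Hurkens95}
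S.~Hurkens.
Learning by forgetful players.
\emph{Games and Economic Behavior}, 11:304--329, 1995.

\bibitem{KV08}
W.~Kets and M.~Voorneveld.
Learning to be prepared.
\emph{International Journal of Game Theory}, 37:333--352, 2008.

\bibitem{LR06}
S.~Le Roux.
Non-determinism and Nash equilibria for sequential game over partial order.
In \emph{Computational Logic and Applications, CLA '05}, DMTCS Proceedings AF, pages 77--86, 2006.

\bibitem{LR07}
S.~Le Roux.
Discrete nondeterminism and Nash equilibria for strategy-based games.
arXiv:0712.1519, 2007.

\bibitem{MR91}
P.~Milgrom and J.~Roberts.
Adaptive and sophisticated learning in normal form games.
\emph{Games and Economic Behavior}, 3:82--100, 1991.

\bibitem{Pearce84}
D.~G. Pearce.
Rationalizable strategic behavior and the problem of perfection.
\emph{Econometrica}, 52(4):1029--1050, 1984.

\end{thebibliography}

\end{document}
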